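# The Tight Complexity of Strongly Convex Model-Agnostic Sparsified Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Sparsified Training (MAST) minimizes the average loss of a randomly sketched model. Consider a smooth, strongly convex loss with condition number $\kappa$, and Dropout with keep probability $p$. The best available guarantee is $O(\frac{\kappa}{p}\log\frac1\varepsilon+\frac{\kappa}{p}\frac{\Delta_\star}{\varepsilon})$ gradient evaluations, where $\Delta_\star$ is the gap between the sketched and the original optimal values. We show that the cost of sparsity saturates. The coefficient of $\Delta_\star/\varepsilon$ can be reduced to $\kappa\min\{\kappa,1/p\}$, and the coefficient of the logarithm to $\sqrt\kappa$. An analogous bound holds for every unbiased sketch with a finite second moment. We also prove lower bounds for all randomized first-order methods, including those that query the loss at arbitrary dense points. They match the new leading term up to a constant over general sketches, and up to logarithmic factors for Dropout itself.

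## 1 Introduction

Supervised learning is usually posed as the minimization of a loss $f:\mathbb R^d\to\mathbb R$. Many training procedures, however, evaluate $f$ only at randomly sparsified copies of the model. To describe them, Demidovich et al. (2025) introduced the MAST problem

$$\min_{x\in\mathbb R^d}\ f_{\mathcal D}(x):=\mathbb E[f_S(x)],\qquad f_S(x):=f(v+S(x-v)),\tag{1}$$

where $v$ is a fixed shift and $S\sim\mathcal D$ is a random $d\times d$ matrix, called a sketch.

Their main convergence result (Theorem 2 of that paper) concerns Double Sketched GD, $x^{t+1}=x^t-\gamma\nabla f_{S^t}(x^t)$. In the notation of Sections 2 and 3, it gives for $\gamma\le 1/(L_fL_S^{\max})$

$$\mathbb E\|x^T-x_{\mathcal D}^\star\|^2\le(1-\gamma\mu_f\mu_{\mathcal D})^T\|x^0-x^\star_{\mathcal D}\|^2+\frac{2\gamma L_fL_S^{\max}}{\mu_f\mu_{\mathcal D}}\Delta_\star,\qquad \Delta_\star:=f_{\mathcal D}^{\inf}-f^{\inf}.\tag{2}$$

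Put $\kappa=L_f/\mu_f$ and $\Gamma_0=\kappa L_S^{\max}/\mu_{\mathcal D}$. The optimal general-purpose method of Woodworth and Srebro (2021) removes a logarithm from the complexity implied by (2). It reaches accuracy $\varepsilon$ with

$$O\big(\Gamma_0\log(1/\varepsilon)+\Gamma_0\Delta_\star/\varepsilon\big)\tag{3}$$

sketched gradients. For general stochastic problems with these constants, they also prove that $\Omega(\Gamma_0+\Gamma_0\Delta_\star/\varepsilon)$ samples are necessary.

Problem (1) has more structure than that: all $f_S$ come from one convex function, and $\mathcal D$ is known. We use this structure to improve both terms of (3), and we show that the new leading term is the right one.

### 1.1 Motivating examples

**Dropout** keeps coordinate $i$ with probability $p_i$. Bounds (2) and (3) diverge when any $p_i$ tends to zero.

**Fixed-budget sparse training** keeps $K$ of the $d$ coordinates. For fixed $K$, the same bounds grow linearly with the dimension.

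**Gaussian Dropout** has $L_S^{\max}=\infty$, so neither bound applies.

**Contributions.**

- We give a method that needs $O(\sqrt\kappa\log(\cdot)+\Gamma\Delta_\star/\varepsilon)$ gradients, with $\Gamma$ as in the table below. The quantity $\ell_{\mathcal D}\le\min\{d,L_S^{\max}/\mu_{\mathcal D}\}$ is defined in Section 2.

| Sketch | Previous $\Gamma_0$ | New $\Gamma$ |
|---|---|---|
| General | $\kappa L_S^{\max}/\mu_{\mathcal D}$ | $\kappa\,\ell_{\mathcal D}\min\{1,\kappa/\mu_{\mathcal D}\}$ |
| Rand-$K$ | $\kappa d/K$ | $\kappa\min\{\kappa,d/K\}$ |
| Independent Bernoulli | $\kappa p_{\max}/p_{\min}^2$ | $\kappa\min\{\kappa,1/p_{\min}\}$ |

- For Bernoulli sketches, we shrink the neighborhood in (2) for Double Sketched GD itself.
- We prove that the general value of $\Gamma$ is optimal up to a constant for all $\kappa\ge2$ and $\mu_{\mathcal D}\ge2$.
- We prove that the Bernoulli value is optimal up to logarithmic factors for every common keep probability $p\le0.9$.

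**Paper organization.** Sections 2 and 3 cover sketches and properties of the objective. Section 4 presents the method and its guarantees, Section 5 the lower bounds, and Section 6 the open questions. The proofs are in the Appendix.

## 2 Sketches

**Assumption 1.** $\mathbb E[S]=I$, and $M:=\mathbb E[S^\top S]$ is finite.

It follows that $M\succeq I$. Write $\|x\|_H^2=x^\top Hx$, use $\|\cdot\|$ for the Euclidean and spectral norms, and set

$$\mu_{\mathcal D}=\lambda_{\min}(M),\qquad L_S^{\max}=\operatorname{ess\,sup}\|S\|^2,\qquad \ell_{\mathcal D}=\mathbb E\|SM^{-1/2}\|^2 .$$

Clearly $\ell_{\mathcal D}\le L_S^{\max}/\mu_{\mathcal D}$. Passing to the Frobenius norm gives $\ell_{\mathcal D}\le d$.

### 2.1 Diagonal sketches

A *mask* is a sketch $S=\operatorname{Diag}(\mathbb 1\{i\in U\}/p_i)$, where $U\subseteq[d]$ is random and $p_i=\mathbb P(i\in U)>0$. For a mask, $M=\operatorname{Diag}(1/p_i)$.

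**Example 1.** In *independent Bernoulli sparsification* (Dropout), the events $\{i\in U\}$ are independent.

**Example 2.** In *Rand-$K$*, the set $U$ is a uniformly random $K$-subset. Here $\ell_{\mathcal D}=\mu_{\mathcal D}=d/K$.

### 2.2 Sampling schemes

A *sampling scheme* consists of a distribution $\mathcal D'$, a weight $w(S)\ge0$ and a matrix $B$. We require that $w\,d\mathcal D'=d\mathcal D$ on nonzero matrices, and that $w(S)S^\top S\preceq B$ almost surely under $\mathcal D'$. Then $B\succeq M$. Let $\ell$ be the least number with $B\preceq\ell M$. We use two schemes.

- *Importance scheme,* available for every sketch. Take $d\mathcal D'=\ell_{\mathcal D}^{-1}\|SM^{-1/2}\|^2d\mathcal D$, $w=\ell_{\mathcal D}/\|SM^{-1/2}\|^2$ and $B=\ell_{\mathcal D}M$. Then $\ell=\ell_{\mathcal D}$.
- *Mask scheme.* Take $\mathcal D'=\mathcal D$, $w=1$ and $B=M^2$. Then $\ell=1/p_{\min}$.

## 3 Problem properties

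**Assumption 2.** $f$ is differentiable and $L_f$-smooth.

**Assumption 3.** $f$ is $\mu_f$-strongly convex, with $\mu_f>0$.

Assumptions 1–3 are in force throughout. Let $x^\star_{\mathcal D}$ be the solution of (1), and let $\Delta_v=f(v)-f^{\inf}$. Since $f_{\mathcal D}(v)=f(v)$, we have $\Delta_\star\le\Delta_v$.

**Lemma 1.** The function $f_{\mathcal D}$ is $\mu_f$-strongly convex in the norm $\|\cdot\|_M$, and
$$f_{\mathcal D}(v)-f_{\mathcal D}^{\inf}\le\min\{1,\kappa/\mu_{\mathcal D}\}\,\Delta_v.$$

We call $\hat x$ an *$\varepsilon$-solution* if $\mathbb E f_{\mathcal D}(\hat x)-f^{\inf}_{\mathcal D}\le\varepsilon$. By Lemma 1, this implies

$$\tfrac12\mu_f\mu_{\mathcal D}\,\mathbb E\|\hat x-x^\star_{\mathcal D}\|^2\le\varepsilon,\tag{4}$$

which is the criterion controlled by (2). Our upper bounds produce $\varepsilon$-solutions. Our lower bounds rule out even (4).

The next lemma explains why the cost of Dropout saturates.

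**Lemma 2 (Noise at the solution).** Let $S$ be an independent Bernoulli sparsifier. Put $y^\star=v+S(x^\star_{\mathcal D}-v)$ and $z=M(x^\star_{\mathcal D}-v)$. Then

$$\sum_i\mathbb E\big[(\partial_if(y^\star))^2\mid i\in U\big]\le2L_f\Delta_\star\min\{\kappa,1/p_{\min}\},\qquad \sum_i(1-p_i)z_i^2\le\frac{2\kappa\Delta_\star}{\mu_f}.$$

Conditioning on the rare event $i\in U$ could cost a factor $1/p_i$. At the solution, however, convexity bounds the conditional second moment by $\kappa$ times its value when coordinate $i$ is dropped. The dropped case is the common one, so $\Delta_\star$ controls it.

## 4 Individual node setting

The method takes a dense model $b$ as a center. It treats the quadratic $\frac{\mu_f}2\|y-b\|^2$ exactly and samples only the rest of $f$.

**Algorithm 1 (Centered Double Sketched Dual Averaging).**

1. **Parameters:** a center $b$ and a scheme $(\mathcal D',w,B)$. Put $H_t=\frac{t(t+1)}2\mu_fM+4tL_fB$.
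2. Set $x^1=v+M^{-1}(b-v)$.
3. For $t=1,\dots,T$, sample $S^t\sim\mathcal D'$, put $y^t=v+S^t(x^t-v)$, and compute
$$g^t=w(S^t)(S^t)^\top\big(\nabla f(y^t)-\mu_f(y^t-b)\big),\qquad x^{t+1}=x^1-H_{t+1}^{-1}\sum_{j\le t}j\,g^j .$$
4. Return $\bar x^T=\frac2{T(T+1)}\sum_{t\le T}t\,x^t$.

An iteration uses one sketched gradient $\nabla f_{S^t}(x^t)$. For masks, all the matrices are diagonal.

**Theorem 1.** Let $\eta=f(b)-f^{\inf}$ and $\mathcal E_T=\mathbb Ef_{\mathcal D}(\bar x^T)-f^{\inf}_{\mathcal D}$. The following hold for every $T\ge1$.

(i) For every scheme and every $b$,
$$\mathcal E_T\le\frac{128\,\ell\kappa\,(\Delta_\star+\eta)}{T+1}.$$

(ii) If $\kappa\le\mu_{\mathcal D}$ and $b=v-\nabla f(v)/\mu_f$, then for every scheme,
$$\mathcal E_T\le\frac{16\,\ell\kappa^2\Delta_\star}{\mu_{\mathcal D}(T+1)}.$$

(iii) For independent Bernoulli sparsifiers with the mask scheme, and for every $b$,
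$$\mathcal E_T\le\frac{208\,\kappa\,(\kappa\Delta_\star+\eta)}{T+1}.$$

The theorem differs from (2) in two ways.

**1.** The bound in (iii) involves neither the dimension nor the probabilities $p_i$. Part (ii) gives the same saturation for Rand-$K$, where $\ell=\mu_{\mathcal D}$. For a common keep probability $p<1/\kappa$, the leading term of (3) improves by the factor $1/(p\kappa)$.

**2.** The initial error enters only through $\eta$, the error of the *dense* model $b$. It can therefore be reduced by a deterministic accelerated method whose rate does not depend on the sketch.

**Corollary 1.** Let $\Gamma$ be as in the table of Section 1. An $\varepsilon$-solution can be found with

$$O\left(\sqrt\kappa\,\log\Big(2+\frac{\Delta_v}{\Delta_\star+\varepsilon/\Gamma}\Big)+\frac{\Gamma\Delta_\star}\varepsilon\right)$$

gradient evaluations, of which only the first term counts dense gradients. It can also be found with $O(1+\Gamma\Delta_v/\varepsilon)$ sketched gradients and at most one dense gradient.

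Lemma 2 also sharpens (2) for the original method.

**Corollary 2.** For independent Bernoulli sparsifiers and $\gamma\le1/(2L_fL_S^{\max})$, Double Sketched GD satisfies (2) with $L_S^{\max}=p_{\min}^{-2}$ in the last term replaced by $2\min\{\kappa,1/p_{\min}\}/p_{\min}$.

### 4.1 Discussion of related works

**General stochastic methods.** Bound (3) is Theorem 3 of Woodworth and Srebro (2021), applied to the nonnegative losses $f_S-f^{\inf}$. The matching sample lower bound is their Theorem 4. Gower et al. (2019), and more recently Jiang and Pananjady (2026), express the error through the gradient noise at the solution. They leave open how large this noise can be for a given sketch, which Lemma 2 answers for Dropout. Corollary 2 combines that lemma with the argument of Gower et al.

**Sparse training.** Deng et al. (2025) analyze masked training with local steps, assuming a bounded domain and bounded gradients. They keep the noise at the solution as a parameter. The variance-reduced method of Demidovich et al. (2025) converges linearly to the exact solution when it makes full passes over the support of $\mathcal D$. For Dropout, that support can have $2^d$ elements.

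**Tools.** Dual averaging is due to Nesterov (2009) and Xiao (2010). The choice of $b$ in (ii) acts as a control variate, as in Johnson and Zhang (2013). Replacing $L_S^{\max}/\mu_{\mathcal D}$ by $\ell_{\mathcal D}$ uses standard preconditioning and importance sampling (Needell et al., 2016). The new elements are the saturation of $\Gamma$ and the removal of the term $\Gamma_0\log(1/\varepsilon)$.

## 5 Lower bounds

We consider randomized algorithms that know $\mathcal D,v,L_f,\mu_f$ and a number $\Delta$. Such an algorithm adaptively chooses $T$ arbitrary points, receives the exact value and gradient of $f$ at each, and returns $\hat x$. One query suffices to compute a sketched gradient, so this model includes all the methods above.

The algorithm *succeeds* if (4) holds for every $f$ that satisfies Assumptions 2 and 3 and has $\Delta_v\le\Delta$. Every such $f$ also has $\Delta_\star\le\Delta$. Below, $c$ and $C$ are positive universal constants.

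**Theorem 2.** Let $\kappa\ge2$ and $\nu\ge2$, let $n\ge1$ be an integer, and let $0<\varepsilon\le c\Delta\min\{1,\kappa/\nu\}$. In a sufficiently large dimension, there is a distribution of diagonal sketches with $M=\nu I$ and $\ell_{\mathcal D}=L_S^{\max}/\mu_{\mathcal D}\in[n/2,2n]$ for which every successful algorithm has

$$T\ge c\,n\kappa\min\{1,\kappa/\nu\}\,\frac{\Delta}{\varepsilon}.$$

By Lemma 1, no queries are needed when $\varepsilon\ge\Delta\min\{1,\kappa/\nu\}$. Theorem 2 thus covers the whole nontrivial range of accuracies, up to a constant. Together with Corollary 1, it shows that the worst-case complexity over sketches with these parameters is $\Theta(\Gamma\Delta/\varepsilon)$.

The next result shows that ordinary Dropout is essentially as hard.

**Theorem 3.** Let $S$ be the independent Bernoulli sparsifier with $p_i\equiv p\le0.9$. Let $\kappa\ge2$, $0<\varepsilon\le\Delta$ and $\Lambda=\log\frac{\kappa\Delta}{p\varepsilon}$. If $\varepsilon\le c\Delta\min\{1,p\kappa\}/\Lambda^{11}$ and $d\ge C\Lambda^4/p$, then every successful algorithm has

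$$T\ge\frac{c}{\Lambda^8}\,\kappa\min\{\kappa,1/p\}\,\frac\Delta\varepsilon .$$

Up to logarithms, the leading term of (3) is therefore optimal for Dropout when $p\ge1/\kappa$, and suboptimal by exactly $1/(p\kappa)$ when $p<1/\kappa$.

### 5.1 Discussion of related works

Lower bounds for stochastic optimization usually rely on a noisy oracle or an unknown distribution. Here the oracle is exact and $\mathcal D$ is known. The uncertainty must be hidden inside a single convex function, and it must survive queries far from any sketched model.

We use the reduction to coin tossing of Agarwal et al. (2012), in the form of Assouad's method (Tsybakov, 2009). We smooth by infimal convolution, as Guzmán and Nemirovski (2015) do. Our constraint set plays the role of the wall function of Bubeck et al. (2019). A cutting-plane simulation then limits the number of coins that one query can reveal.

## 6 Conclusions and future work

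For strongly convex MAST with Dropout, the coefficient of the leading term is $\kappa\min\{\kappa,1/p\}$ up to logarithms. Over general sketches with $\mu_{\mathcal D}\ge2$, it is $\kappa\ell_{\mathcal D}\min\{1,\kappa/\mu_{\mathcal D}\}$ up to a constant. The logarithmic gap in Theorem 3 remains open, as do lower bounds for very light sparsification ($\mu_{\mathcal D}\to1$). We have not addressed nonconvex losses or the distributed setting.

---

# Appendix

## A Basic facts

We translate so that $v=0$. We abbreviate $L=L_f$, $\mu=\mu_f$, $F=f_{\mathcal D}$, $x^\star=x^\star_{\mathcal D}$, $F^\star=F(x^\star)$ and $y^\star=Sx^\star$. Let $D_h$ denote the Bregman divergence of $h$. For convex $L$-smooth $h$,

$$\|\nabla h(y)-\nabla h(y')\|^2\le2LD_h(y,y').\tag{5}$$

Let $x_f$ minimize $f$. Since $\mathbb Ef(y^\star)-f(x_f)=\Delta_\star$, inequality (5) and strong convexity give

$$\mathbb E\|\nabla f(y^\star)\|^2\le2L\Delta_\star,\qquad \varrho:=\mathbb E\|y^\star-b\|^2\le2\mathbb E\|y^\star-x_f\|^2+2\|b-x_f\|^2\le\frac{4(\Delta_\star+\eta)}\mu.\tag{6}$$

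Expanding the square gives

$$\mathbb E\|Sx-b\|^2=\|x-M^{-1}b\|_M^2+\big(\|b\|^2-\|b\|_{M^{-1}}^2\big),\tag{7}$$

and the term in parentheses is nonnegative.

Let $\mathbb E'$ denote expectation under $\mathcal D'$. The definition of a scheme gives $\|\sqrt w\,SB^{-1/2}\|\le1$. Hence, for every vector function $u(S)$,

$$\mathbb E'\|wS^\top u(S)\|_{B^{-1}}^2\le\mathbb E'\big[w\,\mathbb 1\{S\neq0\}\|u(S)\|^2\big]\le\mathbb E\|u(S)\|^2.\tag{8}$$

## B Auxiliary facts about $f_{\mathcal D}$

### B.1 Proof of Lemma 1

We have $D_F(x,x')=\mathbb ED_f(Sx,Sx')\ge\frac\mu2\|x-x'\|_M^2$. Since $\nabla F(0)=\nabla f(0)$, it follows that
$$F(0)-F^\star\le\frac{\|\nabla f(0)\|^2}{2\mu\mu_{\mathcal D}}\le\frac{\kappa\Delta_v}{\mu_{\mathcal D}}.$$
Finally, $F^\star\ge f^{\inf}$ gives $F(0)-F^\star\le\Delta_v$. ∎

### B.2 Proof of Lemma 2

The coordinates of $y^\star$ are $z_j\mathbb 1\{j\in U\}$. Fix $i$. Let $X_i$ and $Y_i$ be the values of $\partial_if$ at $y^\star$ with coordinate $i$ set to $z_i$ and to $0$, respectively. Both are independent of the event $\{i\in U\}$. Optimality gives $\mathbb EX_i=\partial_iF(x^\star)=0$.

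Let $Z=X_i-Y_i$. The restriction of $f$ to a coordinate line is $\mu$-strongly convex and $L$-smooth. So $Z$ has the sign of $z_i$, and $\mu|z_i|\le|Z|\le L|z_i|$. Since $\mathbb EZ=-\mathbb EY_i$,

$$\mu|z_i|\le|\mathbb EY_i|,\qquad \mathbb EZ^2\le L|z_i|\,|\mathbb EZ|\le\kappa(\mathbb EY_i)^2 .$$

In particular, $\operatorname{Var}Z\le(\kappa-1)(\mathbb EY_i)^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\sqrt{\mathbb EX_i^2}=\sqrt{\operatorname{Var}X_i}\le\sqrt{\operatorname{Var}Y_i}+\sqrt{\kappa-1}\,|\mathbb EY_i|\le\sqrt{\kappa\,\mathbb EY_i^2}.$$

Now $\mathbb E(\partial_if(y^\star))^2=p_i\mathbb EX_i^2+(1-p_i)\mathbb EY_i^2$. This quantity is at least $\max\{p_i,1/\kappa\}\,\mathbb EX_i^2$, and also at least $(1-p_i)\mu^2z_i^2$. Summing over $i$ and using (6) proves both claims. ∎

## C Strongly convex analysis: proof of Theorem 1

Define
$$\phi(y)=f(y)-\tfrac\mu2\|y-b\|^2,\qquad\Phi(x)=\mathbb E\phi(Sx),\qquad\psi(x)=\tfrac\mu2\|x-x^1\|_M^2 .$$
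The function $\phi$ is convex and $L$-smooth. By (7), $F=\Phi+\psi+\text{const}$. The vector $g^t=w(S^t)(S^t)^\top\nabla\phi(S^tx^t)$ has conditional mean $\nabla\Phi(x^t)$.

**Lemma 3.** We have $\mathcal E_T\le8Q/(T+1)$, where
$$Q=L\|x^\star-x^1\|_B^2+V/\mu,\qquad V=\mathbb E'\|wS^\top\nabla\phi(y^\star)\|_{M^{-1}}^2 .$$

*Proof.* Let $G_t=\sum_{j\le t}jg^j$ and $P_t=\frac12\|G_t\|^2_{H_t^{-1}}$, with $G_0=0$, $H_0=0$ and $P_0=0$. Put $u^t=x^t-x^1=-H_t^{-1}G_{t-1}$. Since $H_t\succeq H_{t-1}+t\mu M$,

$$\tfrac12\|G_{t-1}\|_{H_t^{-1}}^2=-\langle G_{t-1},u^t\rangle-\tfrac12\|u^t\|_{H_t}^2\le P_{t-1}-t\psi(x^t).$$

Expanding $P_t$ therefore gives
$$P_t\le P_{t-1}-t\psi(x^t)-t\langle g^t,u^t\rangle+\tfrac{t^2}2\|g^t\|^2_{H_t^{-1}}.$$
We also have $P_T\ge-\langle G_T,x^\star-x^1\rangle-\frac12\|x^\star-x^1\|_{H_T}^2$. Summing over $t$ yields

$$\sum_{t\le T}t\big[\langle g^t,x^t-x^\star\rangle+\psi(x^t)-\psi(x^\star)\big]\le2LT\|x^\star-x^1\|_B^2+\sum_{t\le T}\tfrac{t^2}2\|g^t\|_{H_t^{-1}}^2.\tag{9}$$

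Let $g_\star^t=w(S^t)(S^t)^\top\nabla\phi(S^tx^\star)$. Because $H_t\succeq4tLB$ and $H_t\succeq\frac{t^2}2\mu M$,

$$\tfrac{t^2}2\|g^t\|_{H_t^{-1}}^2\le\frac t{4L}\|g^t-g_\star^t\|_{B^{-1}}^2+\frac2\mu\|g_\star^t\|_{M^{-1}}^2 .$$

By (8) and (5), the conditional mean of $\|g^t-g_\star^t\|_{B^{-1}}^2$ is at most
$$2LD_\Phi(x^t,x^\star)\le2LD_F(x^t,x^\star)=2L\big(F(x^t)-F^\star\big).$$
By convexity of $\Phi$, the bracket in (9) has conditional mean at least $F(x^t)-F^\star$. Taking expectations in (9), we obtain
$$\tfrac12\sum_{t\le T}t\,\mathbb E[F(x^t)-F^\star]\le2TQ.$$
Jensen's inequality completes the proof. ∎

It remains to bound $Q$. From $B\preceq\ell M$ and (8),

$$Q\le\ell\Big(L\|x^\star-x^1\|_M^2+\tfrac1\mu\mathbb E\|\nabla\phi(y^\star)\|^2\Big).\tag{10}$$

**Part (i).** By (7), $\|x^\star-x^1\|_M^2\le\varrho$. By (6), $\mathbb E\|\nabla\phi(y^\star)\|^2\le4L\Delta_\star+2\mu^2\varrho$. Hence
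$$Q\le\ell\big((L+2\mu)\varrho+4\kappa\Delta_\star\big)\le16\ell\kappa(\Delta_\star+\eta).$$

**Part (ii).** For this choice of $b$ we have $\nabla\phi(0)=0$. So (5) gives $\mathbb E\|\nabla\phi(y^\star)\|^2\le2L(\Phi(x^\star)-\Phi(0))$, and (10) becomes

$$Q\le2\ell\kappa\big(\psi(x^\star)+\Phi(x^\star)-\Phi(0)\big)=2\ell\kappa\big(\psi(0)-(F(0)-F^\star)\big).$$

Moreover,
$$\psi(0)=\frac{\|\nabla f(0)\|_{M^{-1}}^2}{2\mu}\le\frac{\kappa\Delta_v}{\mu_{\mathcal D}}=\frac\kappa{\mu_{\mathcal D}}\big(\Delta_\star+F(0)-F^\star\big).$$
Since $\kappa\le\mu_{\mathcal D}$, we conclude that $Q\le2\ell\kappa^2\Delta_\star/\mu_{\mathcal D}$.

**Part (iii).** Use the notation of Appendix B.2. Since $B=M^2$, we have $\|x^\star-x^1\|_B=\|z-b\|$. Since $\mathbb EX_i=0$,

$$V=\sum_i\mathbb E\big(X_i-\mu(z_i-b_i)\big)^2=\sum_i\mathbb EX_i^2+\mu^2\|z-b\|^2 .$$

Also $\varrho=\sum_i[p_i(z_i-b_i)^2+(1-p_i)b_i^2]$. By (6) and Lemma 2,

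$$\|z-b\|^2\le2\varrho+2\sum_i(1-p_i)z_i^2\le\frac{8(\Delta_\star+\eta)+4\kappa\Delta_\star}\mu .$$

Using Lemma 2 once more,
$$Q\le2L\|z-b\|^2+2\kappa^2\Delta_\star\le26\kappa^2\Delta_\star+16\kappa\eta.$$

In each case Lemma 3 gives the stated bound. ∎

**Proof of Corollary 1.** For general sketches, use the importance scheme. If $\kappa\le\mu_{\mathcal D}$, part (ii) gives both claims. Otherwise, part (i) applies. For Bernoulli sketches, use the mask scheme and the better of (i) and (iii). In these remaining cases,
$$\mathcal E_T\le208\,\Gamma(\Delta_\star+\eta)/(T+1).$$

Taking $b=v$ proves the second claim. For the first, obtain $b$ by $K$ steps of the accelerated gradient method on $f$, started at $v$. This gives $\eta\le2(1-\kappa^{-1/2})^K\Delta_v$ (Nesterov, 2004, Section 2.2). Choose $K$ so that $\eta\le\Delta_\star+\varepsilon/\Gamma$. ∎

**Proof of Corollary 2.** Let $\sigma^2=\mathbb E\|\nabla f_S(x^\star)\|^2=\sum_i\mathbb EX_i^2/p_i$. By (5),
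$$\mathbb E\|\nabla f_S(x)\|^2\le4LL_S^{\max}(F(x)-F^\star)+2\sigma^2.$$
Strong convexity and the condition on $\gamma$ then give
$$\mathbb E\|x^{t+1}-x^\star\|^2\le(1-\gamma\mu\mu_{\mathcal D})\mathbb E\|x^t-x^\star\|^2+2\gamma^2\sigma^2.$$
Unroll this recursion and bound $\sigma^2$ by Lemma 2. ∎

## D Lower bounds

### D.1 The hard family

We first take $\mu=1$ and $L=\kappa\ge2$, and put $\lambda=\kappa-1\ge\kappa/2$. Fix the following data:

- a closed convex set $\mathcal K$ containing $0$, and a vector $a$;
- numbers $\zeta,\xi>0$;
- vectors $h_\tau$ indexed by a finite set of *tests* $\mathcal T=\mathcal T_1\sqcup\dots\sqcup\mathcal T_n$.

A test $\tau$ is *active* at $u$ if $\langle h_\tau,u\rangle>\xi$. For $\omega\in\{0,1\}^{\mathcal T}$, define

$$f_\omega(y)=\tfrac12\|y-a\|^2+G_\omega(y),\qquad G_\omega(y)=\min_{u\in\mathcal K}\Big\{\tfrac\lambda2\|y-u\|^2+\zeta\sum_\tau\omega_\tau(\langle h_\tau,u\rangle-\xi)_+\Big\}.\tag{11}$$

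As a Moreau envelope, $G_\omega$ is convex and $\lambda$-smooth, and $\nabla G_\omega(y)=\lambda(y-u)$ at the minimizer $u$. So $f_\omega$ is $1$-strongly convex and $\kappa$-smooth.

We have $G_\omega(0)=0$ and $G_\omega\ge\frac\lambda2\operatorname{dist}(\cdot,\mathcal K)^2$. Hence $\nabla G_\omega(0)=0$, and for every $\omega$,

$$f_\omega(0)-f_\omega^{\inf}\le\sup_y\Big\{\langle a,y\rangle-\tfrac\lambda2\operatorname{dist}(y,\mathcal K)^2\Big\}\le\sup_{u\in\mathcal K}\langle a,u\rangle+\frac{\|a\|^2}\kappa.\tag{12}$$

The optimality condition in (11) gives the following rule.

**(R)** Let $\mathcal A\subseteq\mathcal T$ and $g=\zeta\sum_{\tau\in\mathcal A}\omega_\tau h_\tau$. If $y-g/\lambda$ lies in $\mathcal K$ and its set of active tests is $\mathcal A$, then $\nabla G_\omega(y)=g$.

Suppose that $\Delta_1$ bounds (12). To pass to general $\mu$ and $\Delta$, replace $f_\omega(y)$ by $\mu R^2f_\omega(y/R)$ with $\mu R^2=\Delta/\Delta_1$. The new function has $\Delta_v\le\Delta$, and the left side of (4) is multiplied by $\Delta/\Delta_1$.

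We choose $\omega$ at random. Draw $\theta$ uniformly from $\{\pm1\}^n$. Given $\theta$, the *coins* $\omega_\tau$ are independent, with
$$\mathbb P(\omega_\tau=1\mid\theta)=\beta(1+\delta\theta_i)\quad\text{for }\tau\in\mathcal T_i,\qquad 0<\delta\le\tfrac12.$$
A coin equal to $1$ is a *head*. Let $F_\omega$ be the MAST objective of $f_\omega$, and let $x_\omega^\star$ be its minimizer.

**Lemma 4.** Suppose that $M=\nu I$ and that the following hold.

- **(H1)** At most $A$ tests are active at any point of $\mathcal K$, where $A\ge1$ and $A\beta\le1/3$.
- **(H2)** There are orthonormal vectors $e_1,\dots,e_n$, a point $\bar x$, a number $s>0$ and points $x_\theta$ such that $\langle x_\theta-\bar x,e_i\rangle=-s\theta_i$ and $\mathbb E\|\nabla F_\omega(x_\theta)\|\le\nu s\sqrt n/8$.

Then for every algorithm with $T\le n/(64A\beta\delta^2)$, there is an $\omega$ with
$$\tfrac\nu2\,\mathbb E\|\hat x-x_\omega^\star\|^2\ge\nu s^2n/128.$$

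*Proof.* **Simulating the oracle.** We answer each query $y$ in rounds. In a round, solve the minimization in (11) using only the heads found so far, and let $u$ be the minimizer. Inspect every uninspected coin whose test is active at $u$. If a new head appears, start another round.

If no new head appears, the full objective in (11) agrees with the relaxed one at $u$ and dominates it everywhere. Then $u$ is the true minimizer, and $f_\omega(y)$ and $\nabla f_\omega(y)$ are determined.

Condition on $\theta$. Let $N$ be the total number of inspected coins, and $N_1$ the number of heads among them. There are at most $T+N_1$ rounds, so $N\le A(T+N_1)$. Each newly inspected coin is a head with conditional probability at most $3\beta/2$. Therefore
$$\mathbb EN\le AT+\tfrac32A\beta\,\mathbb EN\le AT+\tfrac12\mathbb EN,$$
which gives $\mathbb EN\le2AT$.

**Estimating $\theta$.** Let $\mathbb P_\theta$ be the law of the algorithm's random seed together with the inspection history. Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that it is at most $16\beta\delta^2$ between the two coin laws, in either direction. By the chain rule,
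$$\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le32A\beta\delta^2T\le n/2.$$
Pinsker's and Jensen's inequalities give $\frac1n\sum_i\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})\le\frac12$. Pairing $\theta$ with $\theta^i$ shows that the number $W$ of wrong coordinates of any estimate of $\theta$ satisfies $\mathbb EW\ge n/4$.

**From estimation to optimization.** Estimate $\theta_i$ by the sign of $-\langle\hat x-\bar x,e_i\rangle$. Then $\|\hat x-x_\theta\|\ge s\sqrt W\ge sW/\sqrt n$, so $\mathbb E\|\hat x-x_\theta\|\ge s\sqrt n/4$.

Since $F_\omega$ is $\nu$-strongly convex, (H2) gives $\mathbb E\|x_\omega^\star-x_\theta\|\le s\sqrt n/8$. Thus $\mathbb E\|\hat x-x_\omega^\star\|\ge s\sqrt n/8$. Apply Jensen's inequality, and choose an $\omega$ that attains at least the average. ∎

### D.2 General sketches: proof of Theorem 2

**The sketch.** Split $\mathbb R^d$ into $n$ blocks of size $m$, a large power of two. Fix a Hadamard matrix of order $m$ whose first row is constant.

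The set $\mathcal T_i$ indexes the $2(m-1)$ diagonal matrices $Z_\tau$ that vanish outside block $i$ and carry plus or minus a nonconstant row on that block. Let
$$S_\tau=I+\rho Z_\tau,\qquad\rho=\sqrt{n(\nu-1)},$$
with $\tau$ uniform on $\mathcal T$. Then $\mathbb ES=I$ and $M=\nu I$. Every $S_\tau$ has norm $1+\rho$, so $\ell_{\mathcal D}=L_S^{\max}/\nu=(1+\rho)^2/\nu\in[n/2,2n]$.

**The loss.** Let $e_i$ be the normalized indicator of block $i$, and let $\Pi$ project onto the span of $e_1,\dots,e_n$. For $\tau\in\mathcal T_i$, put $h_\tau=Z_\tau e_i$. These are unit vectors in $\ker\Pi$ with pairwise nonpositive inner products. They satisfy $Z_\tau h_\tau=e_i$ and $\sum_{\tau\in\mathcal T_i}h_\tau=0$. Set

$$\bar x=\frac1\rho\sum_ie_i,\qquad\mathcal K=\{u:\ \|\Pi u\|\le2\|\bar x\|,\ \|u-\Pi u\|\le1.1\},$$

$$\xi=0.8,\qquad\zeta=\frac\lambda{10},\qquad\beta=\frac1{3\kappa},\qquad a=\big(\nu+\zeta\beta(\nu-1)\big)\bar x .$$

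Then $\zeta\beta\in[\frac1{60},\frac1{30}]$ and $\nu\|\bar x\|^2=\nu/(\nu-1)\le2$. So (12) is at most $\Delta_1=5(1+\nu/\kappa)$.

**Condition (H1).** Two active tests at a point $u\in\mathcal K$ would give $1.6<\langle h_\tau+h_{\tau'},u\rangle\le1.1\sqrt2$, which is false. So (H1) holds with $A=1$.

**Condition (H2).** Put $s=\zeta\beta\delta\rho/(n\nu)$ and $x_\theta=\bar x-s\sum_i\theta_ie_i$. Note that $\rho s\le1/60$. For $\tau\in\mathcal T_i$,

$$S_\tau x_\theta-\frac{\zeta\omega_\tau}\lambda h_\tau=x_\theta+\Big(1-\rho s\theta_i-\frac{\omega_\tau}{10}\Big)h_\tau .$$

The coefficient of $h_\tau$ lies in $[0.88,1.02]$, and $\|x_\theta\|\le2\|\bar x\|$. This point is therefore in $\mathcal K$, and $\tau$ is its only active test. Rule (R) gives $\nabla G_\omega(S_\tau x_\theta)=\zeta\omega_\tau h_\tau$. Hence

$$\nabla F_\omega(x_\theta)=\nu x_\theta-a+\frac\zeta{|\mathcal T|}\sum_i\sum_{\tau\in\mathcal T_i}\omega_\tau(h_\tau+\rho e_i).$$

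By the choice of $a$ and $s$, this vector has mean zero given $\theta$. By independence of the coins, its second moment is at most $\zeta^2(1+\rho^2)/|\mathcal T|$. So (H2) holds when $m$ is large enough.

**Conclusion.** We have $\nu s^2n=(\zeta\beta\delta)^2(1-1/\nu)\ge\delta^2/7200$. Take
$$\delta^2=C_1(1+\nu/\kappa)\,\varepsilon/\Delta$$
with a large universal constant $C_1$. The hypothesis on $\varepsilon$ ensures $\delta\le1/2$. After rescaling, the error in Lemma 4 exceeds $\varepsilon$. Success therefore requires $T>3n\kappa/(64\delta^2)$, which is the claimed bound. ∎

### D.3 Dropout: proof of Theorem 3

Here $\nu=1/p$. For a large universal constant $C_0$, put
$$r=\lceil C_0\Lambda\rceil,\qquad n=\lceil r^3/p\rceil,\qquad k=pn\in[r^3,2r^3].$$
It suffices to treat $d=rn$. Any further coordinates $y'$ can be given the separate loss $\frac12\|y'\|^2$.

**The loss.** Split the coordinates into groups $J_1,\dots,J_r$ of size $n$, with $J_1=[n]$. A test $\tau$ is a set containing one coordinate from each group, and $h_\tau$ is its indicator vector. The class $\mathcal T_i$ consists of the tests that contain $i\in J_1$. Set

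$$\mathcal K=\Big\{u:\ u_j\le1+\tfrac1{4r}\ \text{ for all }j,\quad\sum_{j\in J_l}(u_j)_+\le\big(1+\tfrac1r\big)k\ \text{ for all }l\Big\},$$

$$\xi=r-\tfrac12,\quad\zeta=\frac\lambda{8r^2},\quad q=\frac1{33\kappa},\quad\beta=\frac q{k^r},\quad\alpha=\frac{\zeta q}k,\quad a=(1+\alpha)\mathbf 1 .$$

Then $\frac1{1056r^5}\le\alpha\le\frac1{264r^5}$, and (12) is at most $\Delta_1=2rk(1+\frac1{p\kappa})$. Take

$$\delta^2=C_1r^{11}\Big(1+\frac1{p\kappa}\Big)\frac\varepsilon\Delta$$

with a large universal constant $C_1$. The hypotheses give $\varepsilon/\Delta\le\delta\le1/2$.

**Condition (H1).** If $\tau$ is active at $u\in\mathcal K$, then $\sum_{j\in\tau}(1-u_j)_+<\frac12+\frac14$. Hence $\prod_{j\in\tau}(u_j)_+\ge\frac14$. The number of active tests is thus at most
$$4\prod_{l}\sum_{j\in J_l}(u_j)_+\le4ek^r\le11k^r=:A.$$
We have $A\beta=1/(3\kappa)$, so (H1) holds.

**The comparison point.** Define

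$$z=a-\zeta p^{r-1}\sum_\tau\mathbb E[\omega_\tau\mid\theta]\,h_\tau,\qquad x_\theta=pz .$$

Every coordinate lies in $n^{r-1}$ tests. So $z_i=1-\alpha\delta\theta_i$ for $i\in J_1$, and $\|z-\mathbf 1\|_\infty\le\alpha\delta\le\frac1{8r}$. In (H2) we take the coordinate vectors $e_i$ of $J_1$, together with $\bar x=p\mathbf 1$ and $s=p\alpha\delta$. It remains to prove that

$$\mathbb E\|\nabla F_\omega(x_\theta)\|\le\alpha\delta\sqrt n/8.\tag{13}$$

**Good masks.** Write $z_U$ for $z$ with the coordinates outside $U$ set to zero, so that $Sx_\theta=z_U$. Let $N_U$ be the number of heads $\tau\subseteq U$, and put $g(U)=\zeta\sum_{\tau\subseteq U}\omega_\tau h_\tau$. Call $(U,\omega)$ *good* if $N_U\le r$ and $|U\cap J_l|\le(1+\frac1{2r})k$ for all $l$.

For a good pair, $\|g(U)/\lambda\|_\infty\le\frac1{8r}$. So $u=z_U-g(U)/\lambda$ vanishes outside $U$, and its entries on $U$ lie in $[1-\frac1{4r},1+\frac1{8r}]$. Since $(1+\frac1{8r})(1+\frac1{2r})\le1+\frac1r$, we have $u\in\mathcal K$.

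A test contained in $U$ has $\langle h_\tau,u\rangle\ge r-\frac14$. Any other test has $\langle h_\tau,u\rangle\le r-\frac78$. Rule (R) therefore gives $\nabla G_\omega(z_U)=g(U)$ for every good pair.

**Bad masks.** By the Chernoff bound, each size condition fails with probability at most $e^{-k/(12r^2)}\le e^{-r/12}$. When all the size conditions hold, $U$ contains at most $2k^r$ tests. Their head probabilities sum to at most $3q$, so $N_U>r$ has probability at most $(3q)^r\le e^{-r}$. The probability of a bad pair is thus
$$\pi\le(r+1)e^{-r/12}.$$

The number $Y=\prod_l|U\cap J_l|$ of tests inside $U$ satisfies $\mathbb EY=k^r$ and $\mathbb EY^2\le(k^2+k)^r\le ek^{2r}$. Hence
$$\mathbb EN_U^2\le\tfrac32q+\tfrac94eq^2\le1.$$
For every pair, $\|g(U)\|\le\kappa\sqrt r\,N_U$ and $\|\nabla G_\omega(z_U)\|\le\lambda\|z\|\le2\kappa\sqrt{rn}$.

**Proof of (13).** We have
$$\nabla F_\omega(x_\theta)=z-a+\tfrac1p\mathbb E_U\big[(\nabla G_\omega(z_U))_U\big],\qquad\mathbb E_U\,g(U)=\zeta p^r\sum_\tau\omega_\tau h_\tau.$$
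Therefore

$$\nabla F_\omega(x_\theta)=\zeta p^{r-1}\sum_\tau\big(\omega_\tau-\mathbb E[\omega_\tau\mid\theta]\big)h_\tau+\frac1p\mathbb E_U\Big[\mathbb 1_{\rm bad}\big((\nabla G_\omega(z_U))_U-g(U)\big)\Big].$$

The first term has second moment at most $\zeta^2p^{2r-2}\cdot\frac32\beta rn^r\le\kappa^2rp^{r-2}$. By Cauchy–Schwarz, the second term has expected norm at most $3\kappa\sqrt{rn\pi}/p$. Since $p^{r/2}\le0.9^{r/2}\le e^{-r/24}$,

$$\mathbb E\|\nabla F_\omega(x_\theta)\|\le\frac{4\kappa(r+1)\sqrt n}p\,e^{-r/24}.$$

Now $\kappa/(p\delta)\le e^\Lambda\le e^{r/C_0}$. So (13) follows once
$$32(r+1)\,e^{r/C_0-r/24}\le\frac1{1056r^5}.$$
This holds for a sufficiently large universal $C_0$, because $r\ge C_0\log2$.

**Conclusion.** After rescaling, the error in Lemma 4 is at least

$$\frac{k\alpha^2\delta^2}{128}\cdot\frac\Delta{\Delta_1}\ge\frac{\delta^2\Delta}{256\cdot1056^2\,r^{11}\big(1+\frac1{p\kappa}\big)}>\varepsilon,$$

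provided that $C_1>256\cdot1056^2$. A successful algorithm must therefore have

$$T>\frac n{64A\beta\delta^2}\ge\frac{3\kappa r^3}{64p\delta^2}=\frac3{64C_1r^8}\cdot\frac{\kappa^2}{1+p\kappa}\cdot\frac\Delta\varepsilon .$$

Since $r=O(\Lambda)$ and $\kappa^2/(1+p\kappa)\ge\frac12\kappa\min\{\kappa,1/p\}$, the theorem follows. ∎
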